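# CeMI: Identifying Omniscient Byzantine Machines at the Sharp False Discovery Rate Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing false discovery rate (FDR) guarantees for identifying Byzantine machines treat contaminated data. An omniscient adversary can do more: it sees the honest data and can use them to frame honest machines. We determine what this costs. In the Gaussian shift model, identifying $s=o(m)$ of $m$ machines at FDR level $\alpha$ requires asymptotically the signal needed to locate only $\alpha s$ machines against an oblivious adversary. We obtain the exact limit of the optimal power in every dimension. In high dimension, omniscience multiplies the required sample size by $\alpha^{-1/2}$. The threshold is attained by a procedure, CeMI, that controls the FDR in finite samples for every data distribution, every attack and every Byzantine fraction below one half, without trusted data. A semidefinite variant attains the optimal rate in polynomial time when $s$ is proportional to $m$. For arbitrary distributions and exchangeable attacks, we characterize the optimal power through a fractional coloring problem.

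## 1. Introduction

A distributed learning system must cope with workers that fail or lie. In the Byzantine model, such workers collude, see everything the honest workers hold, and send arbitrary messages (Lamport et al., 1982; Blanchard et al., 2017). Robust aggregation limits the damage. An operator who wants to repair or expel the faulty machines must also name them, and must avoid naming many honest ones.

### 1.1. Motivation & Related Works

**Byzantine machine identification.** Qian et al. (2024) cast this task as multiple testing and introduced ByMI, which compares two halves of each worker's sample with a robust center. Zhang et al. (2026) extended it to decentralized networks. Both papers assume Huber contamination, and Qian et al. leave stronger attacks open.

Consider $m$ workers, each with $n$ samples in dimension $d$. With the quoted rates for the robust center, the FDR bound for ByMI approaches the nominal level only when $d/m$ and the Byzantine fraction both vanish. Its power guarantee requires a mean shift $\theta$ with $n\|\theta\|^2\gtrsim d$. This leaves open how much signal is necessary, and whether omniscience changes the answer.

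**Multiple testing.** In the sparse Gaussian sequence model, the sharp boundary does not depend on a fixed FDR level (Abraham et al., 2024). Roquain & Verzelen (2022) study the cost of an unknown scalar null. Su (2018) and Chen et al. (2025) analyze the Benjamini–Hochberg rule under adversarial dependence or perturbation, with the tests fixed in advance.

In high dimension, much of the available power comes from learning a score from all units together. Yang et al. (2021) and Marandon et al. (2024) do this with FDR control. They need null samples, and the nulls must remain exchangeable given the non-nulls. An omniscient adversary destroys that exchangeability.

**Adaptive adversaries and planted problems.** Canonne et al. (2023) separate adaptive from oblivious contamination for testing a single Gaussian mean. Recovery thresholds without an adversary are well studied (Hajek et al., 2017; Banks et al., 2018; Ndaoud, 2022). Our lower bounds turn the posterior resampling of Mossel et al. (2022) into an attack. They used it to reprove the spread lemma of Alweiss et al. (2021).

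### 1.2. Our Contributions

- **The exact cost of omniscience.** For Gaussian shifts we find the limiting optimal power in every dimension (Theorem 3.7). Omniscience replaces the coalition size $s$ by $\alpha s$ in the threshold. The loss occurs even when the actual attack is ordinary contamination, because the procedure must stay valid against a framing attack that produces data with the same law.

- **A distribution-free optimal procedure.** *Certified Machine Identification* (CeMI) has finite-sample FDR control against every attack, with no condition on the distribution or the dimension (Theorem 3.1). It attains the sharp threshold. A polynomial-time variant is rate-optimal for coalitions of linear size (Theorem 3.4).

- **A general characterization.** For any honest law and any exchangeable attack with a density, we bound the optimal power on both sides by the same combinatorial quantity (Theorem 4.1).

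## 2. Certified Machine Identification Procedure

### 2.1. Problem Formulation

Worker $j\in[m]$ holds a data set $Z_j$ of $n$ vectors in $\mathbb R^d$, such as gradients at a given parameter. Before the data are drawn, the workers are divided into an honest set $\mathcal G$ and a Byzantine set $\mathcal B$. The master knows a bound $f$ with

$$|\mathcal B|\le f\le(1-\zeta)m/2,\qquad \zeta\in(0,1).$$

Honest samples are i.i.d. from $P_0$. An *attack* is any conditional law of $Z_{\mathcal B}$ given $Z_{\mathcal G}$. It is *oblivious* if $Z_{\mathcal B}$ is independent of $Z_{\mathcal G}$. The master's random bits are private.

For an output $\widehat{\mathcal B}$, let

$$\mathrm{FDP}=\frac{|\widehat{\mathcal B}\cap\mathcal G|}{|\widehat{\mathcal B}|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

Fix $1/m\le\alpha<1$. A procedure is *$\alpha$-valid for $P_0$* if $\mathrm{FDR}\le\alpha$ for every admissible $\mathcal G$ and every attack. Power is measured on a *coalition* $A\subseteq\mathcal B$ of size $s$ by the true positive rate $\mathrm{TPR}=\mathbb E|\widehat{\mathcal B}\cap A|/s$.

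Our lower bounds allow the master to know $P_0$ and to see all data sets. They therefore also cover trusted samples and interactive protocols.

### 2.2. The CeMI Procedure

CeMI keeps every set of machines that could be the honest set. It accuses a group only if the accusation is safe under all of them.

**Step 1.** Worker $j$ splits its sample into $K$ equal blocks and sends the block means $X_{j1},\dots,X_{jK}$. Any Byzantine message arises in this way from some fabricated data set.

**Step 2.** A *$(t,k)$-panel*, with $k\ge2$, is an array $I=(i_{lh})_{l\in[t],h\in[k]}$ of distinct machines. Its first column is compared with the others. For $\pi\in[k]^{t\times K}$, put

$$W(I,\pi)=\Big\|\sum_{l=1}^t\sum_{b=1}^K\Big(X_{i_{l\pi_{lb}},b}-\frac1k\sum_{h=1}^kX_{i_{lh},b}\Big)\Big\|^2 .$$

Let $p(I)$ be the fraction of arrays $\pi$ with $W(I,\pi)\ge W(I,\mathbf 1)$.

**Step 3.** Let $\phi(p)=2/\{p(2-\log p)^2\}$. A set $H\subseteq[m]$ is *plausible* if $|H|\ge m-f$ and, whenever $tk\le|H|$, the average of $\phi(p(I))$ over the $(t,k)$-panels in $H$ is at most $m^3/\alpha$.

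**Step 4.** Let $a=\alpha(1-1/m)$. A set $S\subseteq[m]$ is *certified* if

$$|S\cap H|\le a|S|\quad\text{for every plausible }H.$$

Output a largest certified set, breaking ties uniformly at random.

Step 4 follows the logic of closed testing (Genovese & Wasserman, 2006; Goeman & Solari, 2011), and $\phi$ is a p-to-e calibrator (Vovk & Wang, 2021). Averaging over panels removes the need for trusted data, since every plausible set contains enough panels whose reference columns are all honest.

### 2.3. A Polynomial-Time Variant

CeMI uses exhaustive search. Its variant CeMI-SDP uses $K=2$, as ByMI does, and takes a noise bound $\lambda$ as input. Define

$$\Gamma_{ij}=\tfrac n4\big(\langle X_{i1},X_{j2}\rangle+\langle X_{j1},X_{i2}\rangle\big),$$

and put $c_p=e_i-e_j$ for $p=(i,j)\in[m]^2$. Minimize $\sum_j(\alpha/3-x_j)_+^2$ over $x\in[0,1]^m$, $y\in\mathbb R^{m^2}$ and symmetric matrices $\mathbf M$, subject to

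$$0\le y_{(i,j)}\le x_i,\qquad \sum_jy_{(i,j)}\ge(m-f)x_i,$$

$$\mathbf M\succeq yy^\top,\qquad \operatorname{diag}\mathbf M=y,\qquad \big[\mathbf M_{pq}\,c_p^\top(\lambda I-\Gamma)c_q\big]_{p,q}\succeq0 .\tag{1}$$

This is a semidefinite program of polynomial size. Report each machine $j$ independently with probability $\rho_j=(1-3x_j/\alpha)_+$. Similar objectives, which spread a relaxed solution over many candidate inlier sets, are used in list decoding (Karmalkar et al., 2019).

## 3. Statistical Performance Guarantees

The first result needs no distributional assumption.

**Theorem 3.1** (FDR control)**.** *For every $P_0$, every $m,n,d,K$ and every attack, CeMI satisfies $\mathbb P(\mathrm{FDP}>a)\le\alpha/m$. Hence $\mathrm{FDR}\le\alpha$.*

We study power under a common shift.

**Assumption 3.2** (Shifted coalition)**.** Honest samples have the form $\mu+\Sigma^{1/2}\xi$, and samples on $A$ have the form $\mu+\theta+\Sigma^{1/2}\xi$, with $\theta\ne0$ and $\Sigma\neq0$. The coordinates of all the vectors $\xi$ on $\mathcal G\cup A$ are i.i.d., with mean zero, variance one and sub-Gaussian norm at most $\varsigma$. The machines in $\mathcal B\setminus A$ see all these data and are unrestricted.

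**Theorem 3.3** (Finite-sample power)**.** *Under Assumption 3.2 there is $C=C(\varsigma,\zeta)$ with the following property. Let $1\le t\le\zeta m/4$ be an integer and let $L_t=\log(em/t)$. Suppose $K\ge CL_t$ and*

$$n\|\theta\|^2\ge C\Big(\|\Sigma\|L_t+\|\Sigma\|_F\sqrt{L_t/t}\Big).$$

*Then CeMI misses at most $(t-1)/a$ members of $A$, with probability at least $1-e^{-2tL_t}$.*

With $t=1$, no member is missed. With $t=\lceil\alpha s/8\rceil$, at least three quarters of the coalition is identified. If $\Sigma=I$, $s\asymp m$ and $\alpha$ is a small constant, the latter needs only a bounded number of blocks and $n\|\theta\|^2\gtrsim1+\sqrt{d/m}$. The same rate is available in polynomial time.

**Theorem 3.4** (Polynomial time)**.** *Let $P_0$ be as in Assumption 3.2 and let $\lambda\ge C(\varsigma)(\sqrt m\|\Sigma\|_F+m\|\Sigma\|)$. Then CeMI-SDP is $\alpha$-valid for $P_0$. Under Assumption 3.2,*

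$$\mathrm{TPR}\ge1-e^{-m}-\frac{24\lambda}{\zeta\alpha s\,n\|\theta\|^2}.$$

For optimality, consider the *Gaussian model*: Assumption 3.2 with Gaussian $\xi$ and $\Sigma=\sigma^2I$. Put

$$\Delta^2=\frac{n\|\theta\|^2}{\sigma^2},\qquad \psi(y)=\frac12\Big\{y-d\log\Big(1+\frac yd\Big)\Big\}.$$

Evaluate a procedure by its TPR when $\mathcal B=A$, minimized over the set $A$ and the direction of $\theta$. Let $\mathrm{TPR}^*_\alpha$ be the supremum of this quantity over all procedures that are $\alpha$-valid for the given $P_0$.

**Theorem 3.5** (Framing bound)**.** *For each $\epsilon\in(0,1)$ there is $C_\epsilon$ with the following property in the Gaussian model. Let $t$ be an integer with $C_\epsilon\le t\le\min(s,m/C_\epsilon)$ and*

$$\psi(t\Delta^2)\le(1-\epsilon)\,t\log(m/t).\tag{2}$$

*Then $\mathrm{TPR}^*_\alpha\le\alpha s/t+\epsilon$.*

The attack works as follows. The adversary draws $t$ shifted data sets and pools them with the honest ones. It then forgets which are which, and samples $t$ suspects from the posterior. Under (2), almost all of these suspects are honest. Its remaining $s-t$ machines complete the suspects to a full coalition. The data have exactly the law of ordinary contamination, but about $t$ of the apparent culprits are innocent.

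Suppose $\alpha\le1/4$ and $C\le\alpha s\le m/C$. Taking $t=\lceil4\alpha s\rceil$ and using $\psi(y)\le\frac12\min(y,y^2/d)$ shows that Theorem 3.3 has the optimal rate:

$$\Delta^2\asymp\log\frac m{\alpha s}+\sqrt{\frac d{\alpha s}\log\frac m{\alpha s}} .$$

For sparse coalitions we obtain the exact answer.

**Assumption 3.6** (Critical level)**.** The numbers $\alpha$ and $\zeta$ are fixed, $s\to\infty$, $L=\log(m/s)\to\infty$ and $n\ge K\ge L$. Let

$$R(\tau)=\frac{\psi(\tau s\Delta^2)}{\tau sL}.$$

There is $\tau_*\in[0,1]$ such that $\limsup R(\tau)<1$ for $0<\tau<\tau_*$, and $\liminf R(\tau)>1$ for $\tau_*<\tau\le1$.

The dimension is unrestricted. We have $R(\tau)=\frac{\Delta^2}{2L}h(\tau s\Delta^2/d)$ with $h(y)=1-y^{-1}\log(1+y)$. Every subsequential limit of $R$ is therefore constant or strictly increasing. Up to passing to a subsequence, the existence of $\tau_*$ excludes only the boundary case $R\to1$ identically.

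**Theorem 3.7** (Exact optimal power)**.** *Consider the Gaussian model under Assumption 3.6.*

*(i) With the convention $\alpha/0=\infty$,*
$$\mathrm{TPR}^*_\alpha\longrightarrow\min\{1,\ \alpha/\tau_*\}.$$

*(ii) Let $\tau_*<\alpha$. If $\mathcal B=A$, CeMI has $\mathrm{TPR}\to1$. With arbitrary further Byzantine machines, it has $\liminf\mathrm{TPR}\ge1-\tau_*/\alpha$.*

*(iii) Suppose FDR control is required only against oblivious attacks. Then the optimal TPR tends to $1$ if $\tau_*<1$, and to $\alpha$ if $\limsup R(1)<1$.*

Thus the threshold for full power moves from $\psi(s\Delta^2)=sL$ to $\psi(\alpha s\Delta^2)=\alpha sL$. CeMI reaches it without knowing $\mu$, $\sigma$, $\theta$ or $s$. Substituting $\psi(y)\sim y/2$ for $y\gg d$ and $\psi(y)\sim y^2/(4d)$ for $y\ll d$ gives two explicit regimes.

**Corollary 3.8.** *Let $\alpha,\zeta,s,L,K$ be as in Assumption 3.6.*

*If $d\ll sL$ and $\Delta^2/(2L)\to c\in(0,\infty)$, the optimal TPR tends to $1$ for $c>1$ and to $\alpha$ for $c<1$, against either adversary.*

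*If $d\gg sL$ and $s\Delta^4/(4dL)\to c\in(0,\infty)$, its limit is:*

| FDR control against | $c<1$ | $1<c<1/\alpha$ | $c\ge1/\alpha$ |
|---|---|---|---|
| Oblivious attacks | $\alpha$ | $1$ | $1$ |
| All attacks | $\alpha$ | $\alpha c$ | $1$ |

Power $\alpha$ is trivial, since one can accuse everyone with probability $\alpha$. In high dimension, the local sample size needed for full power is

$$n=(2+o(1))\frac{\sigma^2}{\|\theta\|^2}\sqrt{\frac{d\log(m/s)}{\alpha s}} .$$

## 4. Arbitrary Distributions and Attacks

Framing is not specific to Gaussian shifts. Let $P=P_0^{\otimes n}$, and let $\Pi\ll P^{\otimes s}$ be any exchangeable law of $s\le f$ data sets. In the *planted model*, $A$ is a uniform $s$-subset, $Z_A\sim\Pi$, and the other data sets are independent draws from $P$. Write $\ell(Z_U)$ for the density of the $|U|$-machine marginal of $\Pi$ with respect to $P^{\otimes|U|}$.

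Fix $s\ge3$ and integers $1\le r\le s$ and $u\ge3\log s$. Call $U$ a *$\kappa$-witness* if $u\le|U|\le s$ and $\ell(Z_U)>\kappa^{|U|}$. Given the data, define

$$\gamma_\kappa(D)=\min_S\max_V\ \mathbb E_S\frac{|S\cap V|}{|S|}.$$

The minimum is over laws of a set $S\subseteq D$ with $|S|\ge r$. The maximum is over sets $V\subseteq D$ that contain no $\kappa$-witness. For $r=1$, $1/\gamma_\kappa(D)$ is the fractional chromatic number of the hypergraph of witnesses in $D$. Put

$$\Psi(\kappa)=\mathbb E\min\{1,\ \alpha/\gamma_\kappa(A)\}.$$

**Theorem 4.1** (General characterization)**.** *Let $\mathrm{POW}^*$ be the supremum of $\mathbb P(|\widehat{\mathcal B}|\ge r)$ in the planted model, over procedures that are $\alpha$-valid for $P_0$ and may depend on $P_0$ and $\Pi$. Then*

$$\Psi\Big(\frac{e^2m}u\Big)-\frac{2e^{-u}}\alpha\ \le\ \mathrm{POW}^*\ \le\ \Psi\Big(\frac{um}{e^2s^2}\Big)+\frac1\alpha\sqrt{\frac{2u}r}.$$

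Take $r\asymp s$ and $u\approx\epsilon s$ with $\epsilon$ small. Both error terms are then small for large $s$, and both arguments of $\Psi$ are constant multiples of $m/s$. Up to this constant factor in $\kappa$, the quantity $\gamma_\kappa(A)$ is the smallest FDR level at which $r$ discoveries can reliably be made.

## 5. Concluding Remarks

Byzantine machines can be identified with FDR control against an omniscient adversary, without distributional assumptions or trusted data. The price is that evidence can be pooled over only an $\alpha$ fraction of a coalition.

Three limitations remain. First, CeMI takes exponential time. CeMI-SDP needs a noise bound, and we prove it rate-optimal only for fixed $\alpha$ and $s\asymp m$. Second, the explicit power bounds assume sub-Gaussian noise, whereas the analysis of ByMI needs only finite moments. Third, the exact limit concerns $\mathcal B=A$. With further omniscient machines, we have not determined whether the loss $\tau_*/\alpha$ in Theorem 3.7(ii) is necessary.

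## A. Proofs

### A.1. Preliminaries and Useful Lemmas

Since $\psi(0)=0$ and $\psi'(y)=y/\{2(d+y)\}$, we have for $0\le c\le1$

$$c^2\psi(y)\le\psi(cy)\le c\,\psi(y),\qquad \frac{y^2}{4(d+y)}\le\psi(y)\le\frac{y^2}{2(d+y)}.\tag{3}$$

Write $\chi^2_d(\nu)$ for the noncentral chi-square law with $d$ degrees of freedom and mean $d+\nu$.

**Lemma A.1** (Birgé, 2001, Lemma 8.1)**.** *Let $Q\sim\chi_d^2(\nu)$ and $x>0$. Each of the following events has probability at most $e^{-x}$:*

$$Q\ge d+\nu+2\sqrt{(d+2\nu)x}+2x,\qquad Q\le d+\nu-2\sqrt{(d+2\nu)x}.$$

**Lemma A.2** (Hoeffding and Hanson–Wright inequalities; see Rudelson & Vershynin, 2013)**.** *Let $\xi$ have independent centered coordinates with sub-Gaussian norm at most $\varsigma$. There is $c=c(\varsigma)>0$ such that, for all vectors $v$, matrices $B$ and $x>0$,*

$$\mathbb P(|v^\top\xi|>x)\le2e^{-cx^2/\|v\|^2},$$

$$\mathbb P\big(|\xi^\top B\xi-\mathbb E\,\xi^\top B\xi|>x\big)\le2e^{-c\min(x^2/\|B\|_F^2,\ x/\|B\|)}.$$

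### A.2. Proof of Theorem 3.1

Let $I$ be a panel in $\mathcal G$. For each $(l,b)$, the $k$ vectors $X_{i_{lh},b}$ are i.i.d., and these groups are independent. Shifting each group cyclically preserves their joint law and acts transitively on the arrays $\pi$. Hence $\mathbb P(p(I)\le x)\le x$ for all $x\ge0$.

The function $\phi$ is decreasing and integrates to one on $(0,1]$, so $\mathbb E\phi(p(I))\le1$. There are at most $m^2$ pairs $(t,k)$. By Markov's inequality, $\mathcal G$ is plausible with probability at least $1-\alpha/m$. This event involves only honest data, and on it every certified set has $\mathrm{FDP}\le a$. ∎

### A.3. Proof of Theorem 3.3

Call a panel *clean* if its first column lies in $A$ and its other columns lie in $\mathcal G$. Let $\pi$ be uniform and independent of the data. For every $w$ and every $q\in(0,1)$, Markov's inequality gives

$$\mathbb P(p(I)>q)\le\mathbb P(W(I,\mathbf1)<w)+q^{-1}\mathbb P(W(I,\pi)\ge w).\tag{4}$$

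**Lemma A.3.** *Let $tk\le\zeta m/2$ and $c_0=(\zeta/2)^{t(k-1)}$. Suppose that every clean $(t,k)$-panel has $\mathbb P(p(I)>q)\le\varepsilon_0$, and that*

$$\frac{c_0\,\phi(q)}{2\binom mt}>\frac{m^3}\alpha.\tag{5}$$

*With probability at least $1-2\binom st\varepsilon_0/c_0$, every plausible $H$ has $|H\cap A|\le t-1$. On this event, $|A\setminus\widehat{\mathcal B}|\le(t-1)/a$.*

*Proof.* Put $N=t!\,m^{t(k-1)}$. For a $t$-set $T\subseteq A$, at most $N$ clean panels have an ordering of $T$ as their first column. By Markov's inequality and a union bound, the following holds with the stated probability: for every $T$, at most $c_0N/2$ of these panels have $p(I)>q$.

Suppose $|H|\ge m-f$ and $H$ contains such a set $T$. Then $|H\cap\mathcal G|\ge\zeta m$. So $H$ contains at least $t!(\zeta m/2)^{t(k-1)}=c_0N$ clean panels on $T$, and at least $c_0N/2$ of them have $p(I)\le q$. In total, $H$ contains at most $\binom mtN$ panels. By (5), $H$ is not plausible.

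Finally, if $|A\setminus\widehat{\mathcal B}|>(t-1)/a$, then $\widehat{\mathcal B}\cup A$ is a larger certified set. This is impossible. ∎

To prove the theorem, take $k=2$ and a clean panel. Identify $\pi$ with $tK$ independent signs, and let $\beta$ be their average. Given $\pi$, up to a fixed positive factor,

$$W(I,\pi)=\|\beta v+\Sigma^{1/2}\bar\xi\|^2,\qquad v=\sqrt{tn/2}\,\theta .$$

Here $\bar\xi$ has independent standardized coordinates with sub-Gaussian norm $O(\varsigma)$. By Lemma A.2, this statistic is within $\|v\|^2/4$ of $\operatorname{tr}\Sigma+\beta^2\|v\|^2$, except with probability

$$4\exp\{-c\min(\|v\|^4/\|\Sigma\|_F^2,\ \|v\|^2/\|\Sigma\|)\}.$$

We have $\beta=1$ at $\pi=\mathbf 1$, while $\mathbb P(|\beta|>1/2)\le2e^{-tK/8}$ for uniform $\pi$. Take $w=\operatorname{tr}\Sigma+\frac34\|v\|^2$. For any $D>0$, both probabilities on the right of (4) are at most $e^{-2DtL_t}$ once $C$ is large enough. We may therefore take $q=e^{-DtL_t}$ and $\varepsilon_0=2q$.

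Now $\binom st\le\binom mt\le e^{tL_t}$, $m^3/\alpha\le e^{4tL_t}$ and $\phi(q)\ge q^{-1/2}/8$. For $D=D(\zeta)$ large, (5) holds and the failure probability in Lemma A.3 is at most $e^{-2tL_t}$. ∎

### A.4. Proof of Theorem 3.4

A *contrast* is a vector $w\in\mathbb R^m$ with $\sum_jw_j=0$. Write $w(A)=\sum_{j\in A}w_j$ and $v=\sqrt{n/2}\,\theta$. For contrasts supported on $\mathcal G\cup A$,

$$w^\top\Gamma w=\big\langle w(A)v+\Sigma^{1/2}E_1w,\ w(A)v+\Sigma^{1/2}E_2w\big\rangle,$$

where $E_1,E_2$ are independent matrices with independent standardized sub-Gaussian entries.

Apply Lemma A.2 on a $1/4$-net of the unit sphere with at most $9^m$ points. With probability at least $1-e^{-m}$, for all such $w$,

$$|w^\top E_1^\top\Sigma E_2w|\le C'(\sqrt m\|\Sigma\|_F+m\|\Sigma\|)\|w\|^2,$$

$$|v^\top\Sigma^{1/2}(E_1+E_2)w|^2\le C'm\|\Sigma\|\|v\|^2\|w\|^2 .$$

On this event, contrasts satisfy

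$$w^\top\Gamma w\le\lambda\|w\|^2\quad\text{if supported on }\mathcal G,\tag{6}$$

$$w^\top\Gamma w\ge\tfrac12\|v\|^2w(A)^2-\lambda\|w\|^2\quad\text{if supported on }\mathcal G\cup A.\tag{7}$$

Property (6) involves only honest data, so it has probability at least $1-e^{-m}$ under every attack.

*Validity.* Under (6), the point $x=\mathbf1_{\mathcal G}$, $y_{(i,j)}=x_ix_j$, $\mathbf M=yy^\top$ is feasible. First-order optimality of the minimizer $x$ gives

$$\sum_{j\in\mathcal G}\rho_j\le\sum_j\rho_jx_j\le\frac\alpha3\sum_j\rho_j .$$

Assume $\sum_j\rho_j>0$, since otherwise nothing is reported. Let $N_j$ count the reported machines other than $j$, and put $\mu_j=\sum_{i\ne j}\rho_i$. Given the data,

$$\mathbb E\frac1{1+N_j}=\int_0^1\prod_{i\ne j}(1-\rho_iz)\,dz\le\min(1,1/\mu_j)\le\frac2{\sum_i\rho_i}.$$

Thus $\mathrm{FDR}\le2\alpha/3+e^{-m}\le\alpha$.

*Power.* Let $p,q$ range over $A\times\mathcal G$, and put

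$$\bar y=\sum_py_p,\qquad \mathbf U=\sum_{p,q}\mathbf M_{pq}c_pc_q^\top .$$

The matrix $\mathbf U$ is a sum of terms $ww^\top$ with contrasts $w$ supported on $\mathcal G\cup A$. The last constraint in (1) gives $\langle\lambda I-\Gamma,\mathbf U\rangle\ge0$. Together with (7), this yields

$$\|v\|^2\,\mathbf1_A^\top\mathbf U\mathbf1_A\le4\lambda\operatorname{tr}\mathbf U .$$

On the left, $\mathbf1_A^\top\mathbf U\mathbf1_A=\sum_{p,q}\mathbf M_{pq}\ge\bar y^2$. On the right, the numbers $c_p^\top c_q$ are nonnegative with row sums at most $m$, and $\mathbf M_{pq}\le(y_p+y_q)/2$. Hence $\operatorname{tr}\mathbf U\le m\bar y$, and so $\bar y\le4\lambda m/\|v\|^2$.

The linear constraints give $\bar y\ge(m-2f)\sum_{j\in A}x_j$. Therefore

$$\sum_{j\in A}(1-\rho_j)\le\frac3\alpha\sum_{j\in A}x_j\le\frac{24\lambda}{\zeta\alpha\,n\|\theta\|^2}.\qquad∎$$

### A.5. The Framing Attack

Start from the planted model of Section 4. Choose $V\subseteq A$ from $Z_A$ by a randomized rule that commutes with relabeling, and put $Y=A^c\cup V$.

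The set $Y$ determines $t=|V|$. Given $Y$, the set $V$ is a uniform $t$-subset of $Y$. Given $Y$ and $V$, the data $Z_V$ have an exchangeable law $\Lambda_t$, and $Z_{Y\setminus V}$ consists of independent draws from $P$, independent of $Z_V$.

Draw $V'$ from the conditional law of $V$ given $(Y,Z_Y)$, conditionally independently of everything else. Define

$$H=Y\setminus V',\qquad \Omega=\mathbb E|V\cap V'|.$$

**Lemma A.4.** *The pair $(H,Z)$ has the law of $(\mathcal G,Z)$ under an attack by $s$ uniformly chosen machines. Moreover, there is a random variable $\omega\ge0$ with $\mathbb E\omega=\Omega$ such that the output $S$ of any procedure satisfies, for all $\eta>0$,*

$$\mathbb E\big[\,|S\cap H|\ \big|\ A,V,Z,S\big]\ge(1-\eta)|S\cap Y|-\frac\omega{4\eta}.\tag{8}$$

*Proof.* The triples $(Y,Z_Y,V')$ and $(Y,Z_Y,V)$ have the same law. Hence $(H,Z_H)$ has the law of $(A^c,Z_{A^c})$. That is, $H$ is uniform, and given $H$ its data sets are i.i.d. from $P$. The attack is the conditional law of $Z_{H^c}$ given $(H,Z_H)$.

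Let $p_j=\mathbb P(j\in V\mid Y,Z_Y)$ and $\omega=\sum_jp_j^2$. Conditional independence gives $\mathbb E\omega=\Omega$. The left side of (8) equals $\sum_{j\in S\cap Y}(1-p_j)$, and $p_j\le\eta+p_j^2/(4\eta)$. ∎

The next lemma adapts the truncated second moment argument of Mossel et al. (2022).

**Lemma A.5.** *Condition on $|V|=t$ and let $M=m-s+t$. Let $\tilde\ell$ denote the densities of the marginals of $\Lambda_t$, and put*

$$\Xi=\sum_{U\subseteq V,\ |U|\ge u}\tilde\ell(Z_U)\,(t/M)^{|U|}.$$

*For all $u,b>0$, we have $\mathbb P(|V\cap V'|\ge u)\le\mathbb P(\Xi>b)+2\sqrt b$.*

*Proof.* Fix $Y$, and let $T$ range over its $t$-subsets. The density of $Z_Y$ with respect to $P^{\otimes M}$ is

$$\mathcal Z=\binom Mt^{-1}\sum_T\tilde\ell(Z_T).$$

Consequently $\mathbb P(\mathcal Z<\sqrt b)\le\sqrt b$.

Let $\mathcal Z_u$ be the part of $\mathcal Z$ coming from sets with $|T\cap V|\ge u$. Given $V$ and $Z_Y$, the event $|V\cap V'|\ge u$ has probability $\mathcal Z_u/\mathcal Z$.

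We have $\mathbb E[\tilde\ell(Z_T)\mid V,Z_V]=\tilde\ell(Z_{T\cap V})$. At most a fraction $(t/M)^{|U|}$ of the sets $T$ contain a given $U$. Thus $\mathbb E[\mathcal Z_u\mid V,Z_V]\le\Xi$. The event $\{\Xi\le b,\ \mathcal Z\ge\sqrt b\}$ therefore contributes at most $\sqrt b$ to $\mathbb E[\mathcal Z_u/\mathcal Z]$. ∎

### A.6. Proof of Theorem 3.5

Let $\Pi$ be the law of the coalition's data when the direction of $\theta$ is uniform. Let $\bar Z_j$ be the sample mean on machine $j$, and put

$$x_j=\frac{\sqrt n(\bar Z_j-\mu)}\sigma,\qquad Q_U=\frac1{|U|}\Big\|\sum_{j\in U}x_j\Big\|^2 .$$

Then $\ell(Z_U)$ is the average of

$$\exp\Big(\Big\langle\vartheta,\sum_{j\in U}x_j\Big\rangle-|U|\|\vartheta\|^2/2\Big)$$

over the sphere $\|\vartheta\|=\Delta$. Let $g(Z_U)$ be its average over $\vartheta\sim\mathcal N(0,\Delta^2I/d)$. With $y=|U|\Delta^2$, a Gaussian integral gives

$$\log g(Z_U)=\psi(y)+\frac y{2(d+y)}(Q_U-d-y).$$

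For $U\subseteq A$ and any fixed $\theta$, we have $Q_U\sim\chi_d^2(y)$. By Lemma A.1 and (3), each of the following bounds fails with probability at most $e^{-x}$:

$$\psi(y)-\sqrt{8\psi(y)x}\ \le\ \log g(Z_U)\ \le\ \psi(y)+\sqrt{8\psi(y)x}+x.\tag{9}$$

**Lemma A.6.** *Let $V$ be a uniform $t$-subset of $A$, independent of the data. Under the hypotheses of Theorem 3.5, with $C_\epsilon$ large enough, $\Omega\le\epsilon t$.*

*Proof.* Here $\tilde\ell=\ell$. Put $J=\log(m/t)\ge1$. The spherical average of $e^{\langle\vartheta,z\rangle}$ increases with the radius, so

$$g(Z_U)\ge e^{-|U|}\,\ell(Z_U)\ \mathbb P\big(d\le\chi_d^2\le d+2d/\Delta^2\big).$$

The $\chi^2_d$ density is at least $c/\sqrt d$ on $[d,d+\sqrt d]$, for an absolute constant $c>0$. By (2) and (3),

$$\Delta^2\le4J+2\sqrt{dJ/t}\le6J\sqrt d .$$

So the last probability is at least $c'/J$.

Apply (9) with $x=t$ to all $U\subseteq V$. By (2) and (3), $\psi(|U|\Delta^2)\le(1-\epsilon)|U|J$. Hence, with probability at least $1-(2/e)^t$,

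$$\log\ell(Z_U)\le(1-\epsilon)|U|J+Ct\sqrt J\quad\text{for all }U\subseteq V,$$

where $C$ is absolute.

Take $u=\epsilon t/2$ in Lemma A.5. Since $M\ge m/2$, on this event

$$\Xi\le4^t\exp\big(-\epsilon^2tJ/2+Ct\sqrt J\big)\le e^{-2t}$$

for $J$ large. Therefore $\Omega\le\epsilon t/2+t\{(2/e)^t+2e^{-t}\}\le\epsilon t$ for $t$ large. ∎

To prove the theorem, let $\eta=\epsilon/3$. Lemma A.6, applied with $\eta^3$ in place of $\epsilon$, gives $\Omega\le\eta^3t$.

Let $S$ be the output of an $\alpha$-valid procedure. Given $(A,Z,S)$, the expectation of $|S\cap Y|$ is at least $(t/s)|S|$. Validity against the attack of Lemma A.4 and inequality (8) give

$$\alpha\ge\mathbb E\Big[\frac{|S\cap H|}{|S|}\mathbf1\{|S|\ge\eta s\}\Big]\ge(1-\eta)\frac ts\,\mathbb P(|S|\ge\eta s)-\frac{\eta t}{4s}.$$

Thus $\mathbb P(|S|\ge\eta s)\le\alpha s/t+2\eta$. The TPR averaged over $A$ and $\theta$ is at most $\eta+\mathbb P(|S|\ge\eta s)\le\alpha s/t+\epsilon$. The same bound holds for its minimum. ∎

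### A.7. Proof of Theorem 3.7

**Part (ii): plausible sets.** Fix $\tau_+\in(\tau_*,\alpha)$ and let $t=\lceil\tau_+s\rceil$. For some $\delta\in(0,1/2)$, eventually $\psi(t\Delta^2)\ge(1+4\delta)tL$. Choose $\epsilon>0$ with $(1-7\epsilon)(1+4\delta)\ge1+2\delta$, and a fixed integer $k\ge e^{1+3/\epsilon}/\epsilon$. Put $\nu=(1-1/k)t\Delta^2$. By (3),

$$(1-5\epsilon)\psi(\nu)\ge(1+2\delta)tL.\tag{10}$$

Consider a clean $(t,k)$-panel, and divide $W$ by $t(1-1/k)K^2\sigma^2/n$. Given $\pi$, the rescaled statistic has law $\chi_d^2(\beta^2\nu)$, where

$$\beta=\frac{kN/(tK)-1}{k-1},\qquad N=\#\{(l,b):\pi_{lb}=1\}.$$

Take $y=(1-\epsilon)\nu$ and $w=d+y$ in (4). At $\pi=\mathbf1$ we have $\beta=1$, so Lemma A.1 and (3) give

$$\mathbb P(W(I,\mathbf1)<w)\le e^{-\epsilon^2\psi(\nu)/4}\le e^{-\epsilon^2tL/4}.$$

For uniform $\pi$, we have $N\sim\mathrm{Bin}(tK,1/k)$ and $-\epsilon\le\beta\le N/(tK)$. Hence

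$$\mathbb P(|\beta|>\epsilon)\le\{e/(\epsilon k)\}^{\epsilon tK}\le e^{-3tL}.$$

If $|\beta|\le\epsilon$, Chernoff's bound gives, for $0<h<1$,

$$\log\mathbb P(W\ge w\mid\pi)\le-\frac h2(d+y)-\frac d2\log(1-h)+\frac{h\epsilon^2\nu}{2(1-h)}.$$

The sum of the first two terms is convex in $h$, vanishes at $0$, and equals $-\psi(y)$ at $h_0=y/(d+y)$. At $h=(1-\epsilon)h_0$ it is therefore at most $-(1-\epsilon)^3\psi(\nu)$. At the same point, the last term is at most $2\epsilon\psi(\nu)$, by (3). Using (10),

$$\mathbb P(W(I,\pi)\ge w)\le2e^{-(1+2\delta)tL}.$$

Apply Lemma A.3 with

$$q=e^{-(1+\delta)tL},\qquad \varepsilon_0=e^{-\epsilon^2tL/4}+2e^{-\delta tL}.$$

We have $tk=o(m)$, $c_0=e^{-O(t)}$, $\binom st=e^{O(t)}$ and $\binom mt\le e^{tL+O(t)}$. Also $\log m=L+\log s=o(tL)$, so (5) holds eventually. With probability tending to one,

$$|H\cap A|<t\quad\text{for every plausible }H,\tag{11}$$

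and at most $t/a$ members of $A$ are missed. This holds whatever $\mathcal B\setminus A$ does. Letting $\tau_+\downarrow\tau_*$ gives $\liminf\mathrm{TPR}\ge1-\tau_*/\alpha$.

**Part (ii): full power.** Let $\mathcal B=A$. The case $\tau_*=0$ is already proved, so assume $\tau_*>0$. By symmetry, the TPR of CeMI does not depend on $A$ or on the direction of $\theta$. We may therefore work in the planted model.

On (11), the union of $A$ with any $\lfloor(as-t)/(1-a)\rfloor$ other machines is certified. Since $\widehat{\mathcal B}$ is a largest certified set,

$$\mathbb E|\widehat{\mathcal B}|\ge\frac{1-\tau_+}{1-\alpha}\,s-o(s).\tag{12}$$

Fix $\tau_-\in(0,\tau_*)$. Apply the framing construction with a uniform $V\subseteq A$ of size $t_-=\lfloor\tau_-s\rfloor$. Lemma A.6 gives $\Omega=o(s)$. Theorem 3.1, applied to this attack, gives

$$\mathbb E|\widehat{\mathcal B}\cap H|\le a\,\mathbb E|\widehat{\mathcal B}|+1 .$$

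On the other hand,

$$\mathbb E|\widehat{\mathcal B}\cap Y|=\mathbb E|\widehat{\mathcal B}|-(1-t_-/s)\,\mathbb E|\widehat{\mathcal B}\cap A|.$$

Inserting both facts into (8), for fixed $0<\eta<1-\alpha$, yields

$$(1-t_-/s)\,\mathbb E|\widehat{\mathcal B}\cap A|\ge(1-\eta-a)\,\mathbb E|\widehat{\mathcal B}|-o(s).$$

With (12), we obtain

$$\liminf\mathrm{TPR}\ge\frac{(1-\eta-\alpha)(1-\tau_+)}{(1-\alpha)(1-\tau_-)}.$$

Let $\eta\to0$ and $\tau_\pm\to\tau_*$.

**Part (i).** For $0<\tau<\tau_*$, Theorem 3.5 with $t=\lfloor\tau s\rfloor$ gives $\limsup\mathrm{TPR}^*_\alpha\le\alpha/\tau$. Letting $\tau\uparrow\tau_*$ proves the upper bound. There are three cases for the lower bound.

- If $\tau_*<\alpha$, use part (ii).
- If $\alpha\le\tau_*<1$, choose $\alpha'\in(\tau_*,1)$. With probability $\alpha/\alpha'$, run CeMI at level $\alpha'$, and otherwise report nothing. This is $\alpha$-valid and its TPR tends to $\alpha/\alpha'$. Let $\alpha'\downarrow\tau_*$.
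- If $\tau_*=1$, report every machine with probability $\alpha$.

**Part (iii).** When $t=s$, we have $Y=[m]$, and $(H,Z)$ has the law of $(A^c,Z)$. The framing attack is then oblivious. So if $\limsup R(1)<1$, the proof of Theorem 3.5 bounds the optimal TPR by $\alpha+o(1)$. The value $\alpha$ is attained trivially.

Now let $\tau_*<1$. We use the synthetic-null calibration of Yang et al. (2021). Add $m$ independent data sets drawn from $P$. Let $\widehat A$ maximize $Q_T$ over the $s$-subsets $T$ of all $2m$ data sets, with ties broken uniformly. Equivalently, $\widehat A$ maximizes $g(Z_T)$. Let $N_1$ be the number of synthetic members of $\widehat A$. Report its real members if $1+N_1\le\alpha(s-N_1)$, and otherwise report nothing.

Under an oblivious attack, each honest machine $j$ is exchangeable with the synthetic ones. Hence

$$\mathbb E\frac{\mathbf1\{j\in\widehat A\}}{1+N_1}\le\frac1{m+1}.$$

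Since $\mathrm{FDP}\le\alpha|\widehat A\cap\mathcal G|/(1+N_1)$, we get $\mathrm{FDR}\le\alpha$.

For power, write $\bar\psi=\psi(s\Delta^2)$. For some $\delta>0$, eventually $\bar\psi\ge(1+\delta)sL$. Apply (9) with $x=s$ and use (3). With probability tending to one, every $U\subseteq A$ satisfies

$$\log g(Z_U)-\log g(Z_A)\le-(1-|U|/s)\bar\psi+6\sqrt{s\bar\psi}+s .$$

Fix $\epsilon\in(0,\alpha/4)$. For $j\ge\epsilon s$, at most $e^{jL+O(s)}$ sets $T$ have $|T\setminus A|=j$. Moreover, $\mathbb E[g(Z_T)\mid Z_A]=g(Z_{T\cap A})$. Markov's inequality and a union bound give

$$\mathbb P(|\widehat A\setminus A|\ge\epsilon s)\le o(1)+s\exp\Big\{-\frac{\epsilon\delta}{1+\delta}\bar\psi+O\big(\sqrt{s\bar\psi}\big)\Big\}\to0 .$$

When $|\widehat A\setminus A|<\epsilon s$ and $s$ is large, the reporting condition holds. Since $\epsilon$ is arbitrary, $\mathrm{TPR}\to1$. ∎

### A.8. Proof of Theorem 4.1

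**Lower bound.** Let $\kappa=e^2m/u$. By Markov's inequality, $\mathcal G$ contains a witness with probability at most

$$\sum_{v\ge u}\binom mv\kappa^{-v}\le2e^{-u}.$$

Put $a'=\alpha-2e^{-u}$. The claim is trivial unless $a'>0$.

Compute $\gamma=\gamma_\kappa([m])$. With probability $\min(1,a'/\gamma)$, report a set drawn from a minimizing law, and otherwise report nothing. Whenever $\mathcal G$ contains no witness, the conditional expectation of the FDP is at most $a'$. The procedure is therefore $\alpha$-valid.

Since $\gamma_\kappa([m])\le\gamma_\kappa(A)$, it makes at least $r$ discoveries with probability at least $(a'/\alpha)\Psi(\kappa)\ge\Psi(\kappa)-2e^{-u}/\alpha$.

**Upper bound.** Let $\kappa=um/(e^2s^2)$ and $\gamma=\gamma_\kappa(A)$. By the minimax theorem, given $Z_A$ there is a law on witness-free sets $V\subseteq A$ such that

$$\mathbb E_V|S\cap V|\ge\gamma|S|\quad\text{for all }S\subseteq A\text{ with }|S|\ge r.$$

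This law can be chosen as a function of the finite hypergraph of witnesses. Averaging over relabelings makes the choice commute with them.

For $Y=A^c\cup V$, it follows that

$$\mathbb E_V|S\cap Y|\ge\gamma|S|\quad\text{for all }S\subseteq[m]\text{ with }|S|\ge r.\tag{13}$$

This is immediate if $|S\cap A|\ge r$. Otherwise, enlarge $S\cap A$ inside $A$ to size $r$. This shows that the left side is at least $\gamma r+|S|-r\ge\gamma|S|$.

Let $S$ be the output of an $\alpha$-valid procedure. Let $h$ be the conditional probability of $|S|\ge r$ given the unordered collection $Z_A$, and put $F=\{h\gamma>\alpha\}$. We claim that

$$\mathbb E(h\gamma-\alpha)_+\le\sqrt{2u/r}.\tag{14}$$

We may assume $\mathbb P(F)>0$ and $2u<r$. Apply Lemma A.4 to the exchangeable law $\Pi(\cdot\mid F)$, with the rule for $V$ chosen above. By (8) and (13), for $0<\eta<1$,

$$\alpha\ge(1-\eta)\,\mathbb E[h\gamma\mid F]-\frac\Omega{4\eta r}.$$

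Multiplying by $\mathbb P(F)$ gives

$$\mathbb E(h\gamma-\alpha)_+\le\eta+\frac{\mathbb P(F)\,\Omega}{4\eta r}.\tag{15}$$

To bound $\Omega$, let $\pi_t=\mathbb P(F,\ |V|=t)$ and consider $t$ with $\pi_t>0$. For any nonnegative symmetric function of $v$ data sets, its sum over the $v$-subsets of $V$ is at most its sum over those of $A$. Taking expectations shows that the $v$-machine marginal of $\Lambda_t$ satisfies

$$\pi_t\binom tv\tilde\ell\le\binom sv\ell\quad\text{almost everywhere}.$$

The set $V$ contains no witness, and $t/M\le s/m$. So, almost surely on $F\cap\{|V|=t\}$,

$$\Xi\le\frac1{\pi_t}\sum_{v\ge u}\binom sv\Big(\frac{\kappa s}m\Big)^v\le\frac{2e^{-u}}{\pi_t}.$$

Lemma A.5 and the Cauchy–Schwarz inequality now give

$$\mathbb P(F)\,\Omega\le u+s\sum_{t=1}^s2\sqrt{2\pi_te^{-u}}\le u+3s^{3/2}e^{-u/2}\le2u .$$

Taking $\eta=\sqrt{u/(2r)}$ in (15) proves (14).

Finally, $h\gamma>\alpha$ implies $\gamma>\alpha$. Therefore

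$$h\le\min(1,\alpha/\gamma)+(h\gamma-\alpha)_+/\alpha .$$

Taking expectations and using (14) completes the proof. ∎
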